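\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}

\title{Layerwise Stationarity for Lipschitz Multi-level Compositions:\\
Polynomial in Depth with Auxiliary Variables,\\ Exponential with Backpropagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

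\begin{document}
\maketitle

\begin{abstract}
We study how the cost of optimizing a composition of $T$ functions grows with $T$. The layers are Lipschitz continuous but may be nonsmooth and nonconvex, the outer function is bounded below, and values and Jacobians are observed through an unbiased oracle with bounded second moments. We seek a \emph{layerwise $(\delta,\epsilon)$-stationary tuple}, which satisfies the forward and backward recursions of the chain rule up to an $\epsilon$-perturbation of each layer, with Goldstein Jacobians of radius $\delta$. This is a backward-error criterion, and is weaker than a small gradient of the composition. We first give a method that queries the layers at auxiliary points and finds such a tuple with $\tO(T\epsilon^{-2}+\delta^{-1}\epsilon^{-3}+\epsilon^{-5})$ oracle calls in total, when the per-layer constants and a bound on the initial gap of the outer function are fixed. The bound contains neither the dimensions nor any product of Lipschitz constants. We then show that auxiliary points are indispensable. With exact oracles, a sufficiently large numerical Lipschitz constant per layer, and $\delta=\epsilon=1/10$, every randomized method that sees the layers only along true forward passes needs $2^{T-2}$ passes in the worst case, whereas our method needs $\cO(T\log T)$ calls. On a special family of smooth invertible layers, an exponential separation also holds for the gradient norm and for the objective value.
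\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the problem
\begin{equation}\label{eq:main}
\min_{x\in X}\ \big\{F(x)=f_1\circ\cdots\circ f_T(x)\big\},
\end{equation}
where $X$ is closed and convex, and the layers $f_i:\R^{d_i}\to\R^{d_{i-1}}$, with $d_0=1$, are Lipschitz continuous. We write $\nabla f_i$ for the transposed Jacobian, which exists almost everywhere. An oracle call names one level $i$ and one point $y$, and returns noisy versions of $f_i(y)$ and $\nabla f_i(y)$.

For smooth layers, the first guarantees for~\eqref{eq:main} had an accuracy exponent growing with $T$~\cite{YWF}. Balasubramanian, Ghadimi and Nguyen~\cite{BGN} asked for level-independent rates and, building on~\cite{GRW,Rus}, gave a method with complexity $\cO_T(\epsilon^{-4})$. As they point out, the constant hidden in $\cO_T$ is exponential in $T$, and their smoothness assumption excludes the ReLU networks in their motivating example. Their method also has a feature that deserves attention in its own right. It queries level $i$ at an \emph{auxiliary variable} $w_{i+1}$, which need not be the true output of the inner levels. In~\cite{BGN} this is forced by the noise. With exact oracles one could instead run a forward pass from $x$ and apply backpropagation. We are thus led to two questions. \emph{Can the exponential dependence on the depth be removed, even for nonsmooth layers? If so, are the auxiliary variables needed for this, or do they only serve to filter noise?}

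The first question has a negative answer if accuracy is measured by $\|\nabla F\|$, since expanding layers amplify the noise (Remark~\ref{rem:forward}). We therefore measure it one layer at a time. With $w_{T+1}=x$, we call $(x,w_2,\dots,w_T)$ an \emph{$\epsilon$-trajectory} if
\begin{equation}\label{eq:traj}
\|f_i(w_{i+1})-w_i\|\le\epsilon,\qquad 2\le i\le T.
\end{equation}
We ask for an $\epsilon$-trajectory along which the backward recursion of the chain rule also holds approximately:
\begin{equation}\label{eq:adj}
\lambda_0=1,\qquad \|\lambda_i-A_i\lambda_{i-1}\|\le\epsilon\,(1+\|\lambda_{i-1}\|)\quad(1\le i\le T),\qquad -\lambda_T\in N_X(x).
\end{equation}
Here $N_X$ is the normal cone, and $A_i$ is an average of transposed Jacobians of $f_i$ within distance $\delta$ of $w_{i+1}$. For $T=1$ this is the usual Goldstein criterion. In general it says that the chain-rule condition holds exactly for a problem in which each layer is perturbed by $\epsilon$ (Proposition~\ref{prop:meaning}).

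\medskip
\textbf{Main contributions.} Under this criterion, we answer both questions.
\begin{enumerate}
\item \emph{Auxiliary variables remove the exponential dependence} (Theorem~\ref{thm:upper}). Let $M$ bound the Lipschitz constant of each layer and the root mean square of its stochastic Jacobian. Let $\sigma^2$ bound the variance of the values, and let $\Delta$ bound $f_1-\inf f_1$ on $\epsilon$-trajectories from the initial point. With high probability, Algorithm~\ref{alg} finds a tuple satisfying~\eqref{eq:traj}--\eqref{eq:adj} with
\[
\tO\Big((M^2+\sigma^2)\Big[\frac{T}{\epsilon^2}+\frac{\Delta}{\delta\epsilon^3}+\frac{M^2\Delta}{\epsilon^5}\Big]\Big)
\]
calls, summed over all levels. Here $\tO$ hides only numerical constants and logarithms. The depth enters additively, although the Lipschitz constant of $F$ can be $M^T$.
\item \emph{Forward passes cannot remove it} (Theorem~\ref{thm:lower}). Suppose that a method chooses inputs $x$ and sees the exact value and Jacobian of every layer along the true trajectory of $x$. There are instances of width $\cO(T^2)$, with $M$ and $\Delta$ numerical constants, on which any such method needs $2^{T-2}$ passes for $\delta=\epsilon=1/10$. For $\epsilon$ of order $T^{-3/2}$ this holds even if the method has to output only $x$. A smooth variant with $2T-2$ levels needs $2^{T-2}$ passes to reach $\|\nabla F(x)\|\le1/2$, while $T-1$ calls at auxiliary points give its exact minimizer.
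\end{enumerate}

\medskip
\textbf{Comparisons to related works.} Table~\ref{tab} lists the closest results. For smooth layers, bounds of order $\epsilon^{-4}$ appear in~\cite{BGN,Rus,CSY,Jiang}, and of order $\epsilon^{-3}$ under mean-square smoothness in~\cite{ZX}. Their constants involve products of per-layer constants. (The authors of~\cite{Jiang} report a dependency issue in the analysis of~\cite{BGN}. We do not use that analysis.) For smooth layers and fixed $T$, these bounds have a better exponent of $\epsilon$ than ours, and they only need $F$, rather than $f_1$, to be bounded below.

For nonsmooth multi-level problems,~\cite{Rus} proves asymptotic convergence. The finite-time results known to us treat two or three levels, either under weak convexity~\cite{HZY} or with a polynomial dependence on the dimension~\cite{LLL}. For one level, finite-time guarantees for Goldstein stationarity~\cite{Gol} began with~\cite{ZLJSJ}. The rate $\delta^{-1}\epsilon^{-3}$ is due to~\cite{CMO}, cannot be improved by zero-respecting methods~\cite{Kor}, and has been extended to convex constraints~\cite{BK,LTY}. Lipschitz inequality constraints are treated in~\cite{GJ}. Applying such methods to $F$ costs a power of its Lipschitz constant, an obstacle for deep networks that is discussed in~\cite{SHDJ}.

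Treating intermediate states as variables is an old idea, known as multiple shooting in optimal control~\cite{BP} and as the method of auxiliary coordinates in learning~\cite{CW}. Its effect on the local convergence of Newton's method is studied in~\cite{AD}. For smooth control systems,~\cite{PSWMT} avoids an exponential dependence on the horizon by means of stabilizing feedback and a modified stationarity notion. We are not aware of an earlier lower bound that separates all forward-pass methods from methods with auxiliary variables.

Several of our tools are borrowed. The search inside one level is the online-to-nonconvex conversion of~\cite{CMO}. Updating value estimates through Jacobians comes from~\cite{Rus,BGN}. Scaling the residual in~\eqref{eq:adj} by the multiplier follows classical backward-error analysis~\cite{RG} and scaled KKT conditions~\cite{CGT}. The lower bound uses additive coupling layers~\cite{DKB}, and the technique of revealing hidden random vectors one at a time~\cite{NY,WS,CDHS}. What is new there is a way to fit a chain of length $2^{T-1}-1$ into $T$ levels with no spurious stationary tuples.

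\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|}\hline
Method & Layers & Criterion & Oracle complexity\\\hline
\cite{YWF} & smooth & gradient & $\cO_T(\epsilon^{-(7+T)/2})$\\
\cite{BGN,Rus,Jiang} & smooth & gradient & $\cO_T(\epsilon^{-4})$\\
\cite{CMO} & Lipschitz, $T=1$ & Goldstein & $\cO(\delta^{-1}\epsilon^{-3})$\\\hline
Algorithm~\ref{alg} & Lipschitz & layerwise & $\tO(T\epsilon^{-2}+\delta^{-1}\epsilon^{-3}+\epsilon^{-5})$\\
Any forward-pass method & Lipschitz & layerwise & at least $2^{T-2}$ for $\delta=\epsilon=1/10$\\\hline
\end{tabular}
\caption{Complexities for fixed per-layer constants and initial gap. The notation $\cO_T$ hides factors that can be exponential in $T$. The last row requires sufficiently large numerical values of $M$ and $\Delta$.}\label{tab}
\end{table}

\subsection{Motivating Applications}
\subsubsection{Graph neural networks with ReLU activations}
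In the graph neural network example of~\cite{BGN}, a layer multiplies activated features by a subsampled graph matrix and by a weight matrix. If the features and weights are projected onto bounded convex sets within each layer, the layers are Lipschitz, also for the ReLU activation. If the loss is bounded, our guarantee involves its range and the constants of one layer, and not their product over the network.

\subsubsection{Single and multiple shooting}
In trajectory optimization, each $f_i$ is one step of a simulator, possibly with saturation or other kinks. Single shooting runs the simulator from the start, while multiple shooting restarts it at chosen intermediate states. Theorem~\ref{thm:lower} shows that such restarts can save exponentially many simulations, whatever is done with the information from the complete runs.

\subsection{Organization}
Section~\ref{sec:upper} contains the algorithm and its analysis. Section~\ref{sec:lower} proves the lower bound and the separation. Section~\ref{sec:conc} lists what remains open.

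\section{Multi-level Relaxation Method for Lipschitz Layers}\label{sec:upper}
The method stores the input $w_{i+1}$ of each level and an estimate $u_i$ of its output. The mismatch $u_i-w_i$ defines a multiplier, and each iteration works on a single level with the two adjacent multipliers frozen. Norms are Euclidean for vectors and spectral for matrices, and $\Pi_K$ is the projection onto $K$. We fix $\delta,\epsilon\in(0,1]$, $p\in(0,1)$ and $x^0\in X$.

\begin{assumption}\label{as:f}
Every $f_i$ is $M$-Lipschitz, with $M\ge1$, and $f_1^*=\inf f_1>-\infty$. A number $\Delta\ge1$ is known such that $f_1(w_2)-f_1^*\le\Delta$ for every $\epsilon$-trajectory with $x=x^0$. If the oracle returns exact values, it suffices that $F(x^0)-f_1^*\le\Delta$.
\end{assumption}

\begin{assumption}\label{as:o}
A call at $(i,y)$ returns a pair $(G,J)$ drawn afresh from a distribution that depends only on $(i,y)$. We have $\E G=f_i(y)$ and $\E\|G-f_i(y)\|^2\le\sigma^2$. For almost every $y$, we have $\E J=\nabla f_i(y)$, and $\E\|J\lambda\|^2\le M^2\|\lambda\|^2$ and $\E\|J^\top v\|^2\le M^2\|v\|^2$ for all $\lambda$ and $v$.
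\end{assumption}

The condition on $\Delta$ holds, for example, if $0\le f_1\le\Delta$. The bounds on $J$ follow from a bound on its second moment in the Frobenius norm, and $G$ and $J$ may be dependent. The parameters of the method are
\begin{equation}\label{eq:par}
\begin{gathered}
\alpha=\frac{\epsilon}{32},\qquad \kappa=\ln\frac{64\Delta}{\epsilon},\qquad \eta=\frac{\epsilon}{4\kappa},\qquad
\rho=\min\Big\{\frac\delta3,\frac{\alpha\eta}{5M^2}\Big\},\\
b=\Big\lceil\frac{36M^2}{\alpha^2}\Big\rceil,\qquad
V=\Big\lceil 4T+\frac{24\Delta}{\alpha\rho}+8\ln\frac2p\Big\rceil .
\end{gathered}
\end{equation}
The multipliers are always computed from the current state by
\begin{equation}\label{eq:mult}
\psi(r)=\eta\Big(\cosh\frac{\|r\|}{\eta}-1\Big),\qquad
\lambda_0=1,\quad \lambda_{i-1}=\nabla\psi(u_i-w_i)\ \ (2\le i\le T),\quad \lambda_T=0 .
\end{equation}

Let $\partial_\delta f(y)$ be the closed convex hull of the matrices $\nabla f(y')$ over the points of differentiability with $\|y'-y\|\le\delta$. Put $\bar f_i(y)=\E f_i(y+\rho Z)$, where $Z$ is uniform on the unit ball. Then $\bar f_i$ is continuously differentiable and $M$-Lipschitz, and
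\begin{equation}\label{eq:smooth}
\|\bar f_i(y)-f_i(y)\|\le M\rho\le\alpha,\qquad \nabla\bar f_i(y)=\E\nabla f_i(y+\rho Z)\in\partial_\rho f_i(y).
\end{equation}
A \emph{smoothed call} at $y$ is a call at $y+\rho Z$ with a fresh $Z$. It is unbiased for $\bar f_i(y)$ and $\nabla\bar f_i(y)$, obeys the same bounds on $J$, and has value variance at most $\sigma^2+M^2$. We use no bound on the curvature of $\bar f_i$.

\begin{algorithm}[ht]
\caption{Multi-level Relaxation Method}\label{alg}
\begin{algorithmic}
\STATE 0. Set $w_{T+1}=x^0$. For $i=T,\dots,1$, let $u_i$ estimate $f_i(w_{i+1})$ to accuracy $\alpha$, and set $w_i=u_i$. Set $I=\{1,\dots,T\}$.
\WHILE{$I\ne\emptyset$ and fewer than $V$ visits have been made}
\STATE 1. Visit any $i\in I$. Set $\Lambda=1+\|\lambda_{i-1}\|+\|\lambda_i\|/M$ and $\gamma=\rho/(M\Lambda\sqrt b)$. Let $K=\{v:\|v\|\le\rho\}$, intersected with $X-w_{T+1}$ if $i=T$. Let $\gap(g)=\rho^{-1}\max_{v\in K}\ip{-g}{v}$.
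\STATE 2. Set $y_0=w_{i+1}$ and $v_1=0$. For $t=1,\dots,b$, set $y_t=y_{t-1}+v_t/b$, obtain $J_t$ from a smoothed call at a uniform point of the segment $[y_{t-1},y_t]$, and set
\[
g_t=J_t\lambda_{i-1}-\lambda_i,\qquad v_{t+1}=\Pi_K(v_t-\gamma g_t).
\]
\STATE 3. Compute estimates $\hat g,\hat U,\hat G$ of the vectors $g$, $U$ in~\eqref{eq:path} and of $\bar f_i(y_b)$, to accuracies $\alpha\Lambda$, $\alpha\rho$ and $\alpha$, respectively.
\STATE 4. If $\gap(\hat g)\le7\alpha\Lambda$, \emph{remove} $i$ from $I$. Otherwise, if
\begin{equation}\label{eq:test}
\ip{\lambda_{i-1}}{\hat U}-\ip{\lambda_i}{y_b-y_0}\le-4\alpha\rho\Lambda,
\end{equation}
\emph{move}: set $w_{i+1}=y_b$, replace $u_i$ by the projection of $\hat G$ onto the ball with center $u_i+\hat U$ and radius $2\alpha\rho$, and add $\{i-1,i+1\}\cap\{1,\dots,T\}$ to $I$.
\ENDWHILE
\STATE \textbf{Output:} If $I=\emptyset$, return $(\bar x,w_2,\dots,w_T)$, where $\bar x=\Pi_X\big(w_{T+1}-\rho\hat g/(8\alpha\Lambda)\big)$ with $\hat g$ and $\Lambda$ taken from the last visit to level $T$. Otherwise, report failure.
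\end{algorithmic}
\end{algorithm}

The path built in Step 2 determines the quantities
\begin{equation}\label{eq:path}
\begin{gathered}
\bar A_t=\int_0^1\nabla\bar f_i\Big(y_{t-1}+\frac sb v_t\Big)ds,\qquad A=\frac1b\sum_{t=1}^b\bar A_t,\qquad g=A\lambda_{i-1}-\lambda_i,\\
U=\frac1b\sum_{t=1}^b\bar A_t^\top v_t=\bar f_i(y_b)-\bar f_i(y_0).
\end{gathered}
\end{equation}
Since $K$ is convex and contains $0$, the path stays in $y_0+K$. Hence $w_{T+1}$ stays in $X$, $\|y_b-y_0\|\le\rho$, and $A\in\partial_{2\rho}f_i(y_0)$. To sample $g$ and $U$, we draw $t$ uniformly from $\{1,\dots,b\}$, make a smoothed call at a uniform point of the $t$-th segment, and form $J\lambda_{i-1}-\lambda_i$ and $J^\top v_t$. Given the path, these vectors have means $g$ and $U$, and second moments at most $M^2\Lambda^2$ and $M^2\rho^2$.

Two features keep products of Lipschitz constants out of the analysis. The curvature of $\psi$ is controlled by the size of its gradient, so both the gain and the errors of a move are proportional to $\Lambda$. Also, the correction to $u_i$ is proportional to the step radius and is made only when level $i$ moves, so the same move pays for it.

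Every estimate in Algorithm~\ref{alg} is computed from fresh calls by the following median-of-means rule~\cite{NY,HS}, with $p'=p/(2(T+3V))$.

\begin{lemma}\label{lem:mom}
Let $\E\|Y-\E Y\|^2\le s^2$, $a>0$ and $p'\le1/2$. From $\cO((1+s^2/a^2)\log(1/p'))$ independent copies of $Y$, one can compute a vector that is within distance $a$ of $\E Y$ with probability at least $1-p'$.
\end{lemma}
\begin{proof}
Form $\lceil8\ln(1/p')\rceil$ averages of $\max\{1,\lceil36s^2/a^2\rceil\}$ copies each. By Chebyshev's inequality, each is within $a/3$ of $\E Y$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, with probability at least $1-p'$. Return an average that is within $2a/3$ of more than half of the averages, or any average if there is none. On the above event such an average exists, and it is within $a$ of $\E Y$.
\end{proof}

Let $\mathcal E$ be the event that all estimates meet their accuracies. There are at most $T+3V$ of them, so $\mathbb P(\mathcal E)\ge1-p/2$. We next record two properties of the penalty.

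\begin{lemma}\label{lem:psi}
a) If $\|v\|\le\eta/2$, then $\psi(r+v)\le\psi(r)+\ip{\nabla\psi(r)}{v}+(1+\|\nabla\psi(r)\|)\|v\|^2/\eta$.

\noindent b) If $\psi(r)\le2\Delta$, then $\|r\|\le\epsilon/2$.
\end{lemma}
\begin{proof}
Let $s=\|r\|/\eta$. Then $\|\nabla\psi(r)\|=\sinh s$, and the eigenvalues of $\nabla^2\psi(r)$ are $\eta^{-1}\cosh s$ and $\eta^{-1}(\sinh s)/s\le\eta^{-1}\cosh s$. On the segment $[r,r+v]$ the Hessian therefore has norm at most $\eta^{-1}e^{1/2}\cosh s\le2\eta^{-1}(1+\sinh s)$, which gives a). For b), we have $e^s\le2\cosh s\le2+16\kappa\Delta/\epsilon\le\kappa e^\kappa\le e^{2\kappa}$. Thus $\|r\|\le2\kappa\eta=\epsilon/2$.
\end{proof}

The following result is the argument of~\cite{CMO}, applied to one level.

\begin{lemma}\label{lem:search}
Under Assumptions~\ref{as:f} and~\ref{as:o}, and conditionally on the history before a visit, with probability at least $1/2$ the path of Step 2 satisfies
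\begin{equation}\label{eq:good}
\ip{\lambda_{i-1}}{U}-\ip{\lambda_i}{y_b-y_0}+\rho\gap(g)\le\alpha\rho\Lambda .
\end{equation}
On $\mathcal E$, every visit satisfying~\eqref{eq:good} ends with a removal or a move.
\end{lemma}
\begin{proof}
Let $\bar g_t=\bar A_t\lambda_{i-1}-\lambda_i$ and $e_t=\bar g_t-g_t$. The vectors $v_t$ and $\bar g_t$ are determined before the $t$-th call, the $e_t$ are martingale differences, and $\E\|e_t\|^2\le\E\|g_t\|^2\le M^2\Lambda^2$. By~\eqref{eq:path}, the left side of~\eqref{eq:good} equals $\max_{v\in K}b^{-1}\sum_t\ip{\bar g_t}{v_t-v}$. For $v\in K$ we have
\[
\|v_{t+1}-v\|^2\le\|v_t-v\|^2-2\gamma\ip{g_t}{v_t-v}+\gamma^2\|g_t\|^2 .
\]
Summing over $t$ shows that the left side of~\eqref{eq:good} is at most the nonnegative variable
\[
\frac1b\Big[\frac{\rho^2}{2\gamma}+\frac\gamma2\sum_t\|g_t\|^2+\Big|\sum_t\ip{e_t}{v_t}\Big|+\rho\Big\|\sum_te_t\Big\|\Big].
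\]
Its expectation is at most $3\rho M\Lambda/\sqrt b\le\alpha\rho\Lambda/2$, and Markov's inequality gives the first claim.

Suppose now that $\mathcal E$ and~\eqref{eq:good} hold and that there is no removal. Since $\gap$ is $1$-Lipschitz, $\gap(g)>6\alpha\Lambda$. So the first two terms of~\eqref{eq:good} sum to at most $-5\alpha\rho\Lambda$. Replacing $U$ by $\hat U$ changes this sum by at most $\alpha\rho\Lambda$, and~\eqref{eq:test} follows.
\end{proof}

We now show that the limited correction in Step 4 keeps the value errors from accumulating.

\begin{lemma}\label{lem:track}
On $\mathcal E$, we have $\|u_i-\bar f_i(w_{i+1})\|\le3\alpha$ for all $i$ throughout the run.
\end{lemma}
\begin{proof}
After Step 0 the error is at most $2\alpha$, by~\eqref{eq:smooth}. It changes only when level $i$ moves. For such a move, let $e=u_i+\hat U-\bar f_i(y_b)$ and $e'=\hat G-\bar f_i(y_b)$. By induction and~\eqref{eq:path}, $\|e\|\le3\alpha+\alpha\rho$, while $\|e'\|\le\alpha$. The new error is $(1-\tau)e+\tau e'$, where $\tau=\min\{1,2\alpha\rho/\|e-e'\|\}$. If $\tau=1$ or $\|e\|\le3\alpha$, its norm is at most $3\alpha$. Otherwise its norm is at most
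\[
\|e\|-\tau(\|e\|-\alpha)\le\|e\|-2\alpha\rho\,\frac{\|e\|-\alpha}{\|e\|+\alpha}\le\|e\|-\alpha\rho\le3\alpha .\qedhere
\]
\end{proof}

Our merit function depends only on stored quantities:
\[
W=u_1-f_1^*+\sum_{i=2}^T\psi(u_i-w_i).
\]

\begin{lemma}\label{lem:merit}
Under Assumption~\ref{as:f} and on $\mathcal E$, every move decreases $W$ by at least $\alpha\rho$. There are at most $2\Delta/(\alpha\rho)$ moves, and $\|u_i-w_i\|\le\epsilon/2$ for $2\le i\le T$ throughout the run.
\end{lemma}
\begin{proof}
A move at level $i$ adds $d=y_b-y_0$ to $w_{i+1}$ and adds $\hat U+c$ to $u_i$, where $\|d\|\le\rho$ and $\|c\|\le2\alpha\rho$. We have $\|\hat U+c\|\le M\rho+3\alpha\rho\le2M\rho\le\eta/2$. By Lemma~\ref{lem:psi}a), the term of $W$ containing $u_i$ increases by at most
\[
\ip{\lambda_{i-1}}{\hat U}+2\alpha\rho\Lambda+4M^2\rho^2\Lambda/\eta .
\]
This also holds for $i=1$, where the term is linear and $\lambda_0=1$. Since $1+\|\lambda_i\|\le M\Lambda$, the term containing $w_{i+1}$ increases by at most $-\ip{\lambda_i}{d}+M\rho^2\Lambda/\eta$. For $i=T$ this term is absent and $\lambda_T=0$. By~\eqref{eq:test} and~\eqref{eq:par}, the total change is at most
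\[
-4\alpha\rho\Lambda+2\alpha\rho\Lambda+5M^2\rho^2\Lambda/\eta\le-\alpha\rho\Lambda\le-\alpha\rho .
\]
Step 0 produces an $\epsilon$-trajectory from $x^0$, which is the true trajectory if the values are exact. So initially $W\le\Delta+\alpha$. By Lemma~\ref{lem:track} and $\bar f_1\ge f_1^*$, we always have $u_1-f_1^*\ge-3\alpha$. Hence both the total decrease of $W$ and the sum $\sum_i\psi(u_i-w_i)$ are at most $\Delta+4\alpha\le2\Delta$. Lemma~\ref{lem:psi}b) completes the proof.
\end{proof}

We now state the termination criterion formally, and relate it to more familiar ones.

\begin{definition}\label{def:stat}
A tuple $(x,w_2,\dots,w_T)$, with $w_{T+1}=x\in X$, is \emph{layerwise $(\delta,\epsilon)$-stationary} if it satisfies~\eqref{eq:traj} and there are $A_i\in\partial_\delta f_i(w_{i+1})$ and $\lambda_i\in\R^{d_i}$ satisfying~\eqref{eq:adj}.
\end{definition}

\begin{proposition}\label{prop:meaning}
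Let $(x,w_2,\dots,w_T)$ be layerwise $(\delta,\epsilon)$-stationary.
\begin{itemize}
\item[a)] There are $c_i$, $E_i$ and $a_i$, all of norm at most $\epsilon$, such that the tuple is the true trajectory of the layers $\tilde f_i(y)=f_i(y)+c_i+E_i^\top(y-w_{i+1})$, and $\lambda_i\in\partial_\delta\tilde f_i(w_{i+1})\lambda_{i-1}+a_i$ for all $i$. This is the exact backward recursion for these layers when a linear cost $\ip{a_i}{\cdot}$ is charged on the input of level $i$.
\item[b)] Suppose that every layer is $L$-Lipschitz, with $L\ge1$, and put $\Theta=2T(L+\epsilon)^T$. Let $y_{T+1}=x$ and $y_i=f_i(y_{i+1})$. Then
\[
A_i\in\partial_{\delta+\Theta\epsilon}f_i(y_{i+1})\quad\text{for all }i,\qquad \dist\big(0,\;A_T\cdots A_1+N_X(x)\big)\le\Theta\epsilon .
\]
\end{itemize}
\end{proposition}
\begin{proof}
Let $e_i=\lambda_i-A_i\lambda_{i-1}$. For a), take $c_1=0$, $c_i=w_i-f_i(w_{i+1})$ for $i\ge2$, $a_i=e_i/(1+\|\lambda_{i-1}\|)$, and $E_i=a_i\lambda_{i-1}^\top/\|\lambda_{i-1}\|$, with $E_i=0$ if $\lambda_{i-1}=0$. Then $e_i=E_i\lambda_{i-1}+a_i$.

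For b), the recursion $\|y_i-w_i\|\le L\|y_{i+1}-w_{i+1}\|+\epsilon$ gives $\|y_i-w_i\|\le\Theta\epsilon$. Moreover, $1+\|\lambda_i\|\le(L+\epsilon)(1+\|\lambda_{i-1}\|)$, so $\|e_i\|\le2\epsilon(L+\epsilon)^{i-1}$. It remains to note that $\lambda_T-A_T\cdots A_1=\sum_iA_T\cdots A_{i+1}e_i$.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:f} and~\ref{as:o} hold, and let $\delta,\epsilon\in(0,1]$ and $p\in(0,1)$. With probability at least $1-p$, Algorithm~\ref{alg} returns a layerwise $(\delta,\epsilon)$-stationary tuple, at which $f_1(w_2)$ exceeds its value after Step 0 by at most $\epsilon$. The total number of oracle calls is
\[
\cO\Big(\frac{M^2+\sigma^2}{\epsilon^2}\,V\log\frac Vp\Big),\qquad\text{where}\qquad
V=\cO\Big(T+\frac{\Delta}{\delta\epsilon}+\frac{M^2\Delta}{\epsilon^3}\log\frac{64\Delta}{\epsilon}+\log\frac2p\Big),
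\]
and the implied constants are numerical.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:mom}, each visit, and each level in Step 0, uses $\cO((M^2+\sigma^2)\epsilon^{-2}\log(V/p))$ calls. This gives the stated count.

\emph{Termination.} Call a visit good if~\eqref{eq:good} holds, and pad a run that stops early to length $V$ with fictitious good visits. By Lemma~\ref{lem:search} and the Azuma--Hoeffding inequality, more than $V/4$ visits are good with probability at least $1-e^{-V/8}\ge1-p/2$. Suppose that this event and $\mathcal E$ both hold. A move adds at most two indices to $I$, so the number of removals is at most $T$ plus twice the number of moves. By Lemma~\ref{lem:merit}, there are at most $T+6\Delta/(\alpha\rho)\le V/4$ removals and moves together. Every actual good visit is a removal or a move, by Lemma~\ref{lem:search}. Hence some visit is fictitious, that is, the run stops with $I=\emptyset$.

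\emph{Backward recursion.} The last visit to each level $i$ was a removal. No move at level $i-1$, $i$ or $i+1$ came after it, so $w_{i+1}$, $\lambda_{i-1}$ and $\lambda_i$ have not changed since. Let $A_i\in\partial_{2\rho}f_i(w_{i+1})$ be the matrix $A$ of that visit.

For $i<T$, the function $\gap$ is the norm, so $\|A_i\lambda_{i-1}-\lambda_i\|\le8\alpha\Lambda$. It follows that $\|\lambda_i\|/M\le\|\lambda_{i-1}\|+\Lambda/4$, and hence $\Lambda\le3(1+\|\lambda_{i-1}\|)$. Since $24\alpha\le\epsilon$, the inequality in~\eqref{eq:adj} holds.

For $i=T$ we have $\Lambda=1+\|\lambda_{T-1}\|$. Put $\tau=\rho/(8\alpha\Lambda)$ and $d=\bar x-w_{T+1}$. The projection defining $\bar x$ gives $\ip{-\hat g}{d}\ge\|d\|^2/\tau$ and $-(\hat g+d/\tau)\in N_X(\bar x)$. If $\|d\|>\rho$, then $\rho d/\|d\|\in K$, so $\gap(\hat g)\ge\|d\|/\tau>8\alpha\Lambda$, contrary to the removal. Thus $\|d\|\le\rho$ and $A_T\in\partial_{3\rho}f_T(\bar x)$. We take $\hat g+d/\tau$ as the last multiplier in~\eqref{eq:adj}. Its distance from $A_T\lambda_{T-1}$ is at most $9\alpha\Lambda\le\epsilon(1+\|\lambda_{T-1}\|)$. Recall also that $3\rho\le\delta$.

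\emph{Forward recursion.} By~\eqref{eq:smooth} and Lemmas~\ref{lem:track} and~\ref{lem:merit}, $\|f_i(w_{i+1})-w_i\|\le4\alpha+\epsilon/2$ for $i\ge2$. Replacing $w_{T+1}$ by $\bar x$ adds at most $M\rho\le\alpha$, so~\eqref{eq:traj} holds. Finally, $W$ never increases and the penalties start at zero, so $u_1$ never exceeds its initial value. The same error bounds then show that $f_1(w_2)$ has increased by at most $6\alpha$.
\end{proof}

\begin{remark}
For fixed $M$, $\sigma$ and $\Delta$, and for $\delta\le\epsilon^2$, the bound is $\tO(T\epsilon^{-2}+\delta^{-1}\epsilon^{-3})$. This is the cost of estimating each layer once, plus the single-level rate of~\cite{CMO}. We do not know whether the term $\epsilon^{-5}$, which dominates $\delta^{-1}\epsilon^{-3}$ for larger $\delta$, is necessary.
\end{remark}

\begin{remark}\label{rem:forward}
Proposition~\ref{prop:meaning}b) transfers the guarantee to the true trajectory of $x$. If the layers are $1$-Lipschitz and $\epsilon\le1/T$, then $\Theta\le6T$, and the transferred guarantee still has a cost polynomial in $T$. If the Jacobians are Lipschitz, it gives $\dist(0,\nabla F(x)+N_X(x))=\cO_T(\delta+\epsilon)$. For expanding layers, an exponential loss in this last step cannot be avoided. Take $f_T(x)=x-\mu$ with standard Gaussian noise in its values, followed by $T-2$ doublings and by $f_1(y)=\sqrt{1+y^2}$. Then $|F'(x)|\le1/2$ forces $|x-\mu|\le2^{2-T}$, and estimating a Gaussian mean to that accuracy takes $\Omega(4^T)$ samples.
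\end{remark}

\section{Exponential Lower Bound for Forward-Pass Methods}\label{sec:lower}
In this section $X$ is the whole space and the oracle is exact. A \emph{forward pass} at $x$ returns $f_i(y_{i+1})$ and $\nabla f_i(y_{i+1})$ for all $i$, where $y_{T+1}=x$ and $y_i=f_i(y_{i+1})$. A \emph{forward-pass method} is any adaptive randomized algorithm that learns about the layers only in this way. Its computation is unrestricted. This covers every method based on $F$ and backpropagated gradients, as well as Gauss--Newton methods that use all the Jacobians along the trajectory.

We build invertible layers, each of which subtracts a hidden vector from one block of its input. The hidden vector of a layer becomes visible only when those of all earlier layers have been cancelled. Cancelling it, in turn, makes all earlier layers switch to new hidden vectors. A forward-pass method is thereby forced to count in binary.

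Let $T\ge3$, $n=T-1$ and $m=6n$. Vectors in $(\R^m)^{n+1}$ have blocks indexed by $1,\dots,n+1$, and $\iota_j$ embeds $\R^m$ as block $j$. We number the inner layers in the order in which they are applied, and call them \emph{stages} $1,\dots,n$.

A \emph{node of stage $j$} is a binary string $\nu=(\nu_n,\dots,\nu_{j+1})$. The empty string $\varnothing$, the \emph{root}, is the only node of stage $n$. For $i>j$, the ancestor of $\nu$ at stage $i$ is $\nu^i=(\nu_n,\dots,\nu_{i+1})$. We give the nodes \emph{ranks} $1,\dots,2^n-1$ so that each node comes after its $0$-subtree and before its $1$-subtree. The root has rank $2^{n-1}$. Each node has a \emph{key} $\xi_\nu$, drawn independently and uniformly from $\{\pm4/\sqrt m\}^m$, so that $\|\xi_\nu\|=4$.

Fix a nonincreasing $C^\infty$ function $\chi$ with $\chi=1$ on $(-\infty,0]$, $\chi=0$ on $[1,\infty)$, and $|\chi'|\le2$. For $k\ge1$ and $v\in\R^m$, let
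\[
r_k=2-2^{1-k},\qquad s_k(v)=\chi\big(2^k(\|v\|-r_k)\big),\qquad q_k(v)=\chi\big(2^k\|v\|-1\big).
\]
Thus $s_k$ falls from $1$ to $0$ between the radii $r_k$ and $r_{k+1}$, and $q_k$ does so between $2^{-k}$ and $2^{1-k}$. Since $1\le r_k<2$, these cutoffs are nested as follows:
\begin{align}
&s_k(v)=1\ \text{ if }\|v\|\le1,\qquad s_k(v)=0\ \text{ if }\|v\|\ge2,\qquad s_k(v)>0\ \Rightarrow\ s_l(v)=1\ \text{ for }l>k,\label{eq:s}\\
&q_k(v)>0\ \Rightarrow\ \|v\|<1\ \text{ and }\ q_l(v)=1\ \text{ for }l<k.\label{eq:q}
\end{align}
Write $s_k^{[1]}=s_k$ and $s_k^{[0]}=1-s_k$. For a node $\nu$ of stage $j$, define
\begin{equation}\label{eq:h}
\pi_\nu(z)=s_{n+1-j}(z_{n+1})\prod_{i=j+1}^ns_{i-j}^{[\nu_i]}(z_i-\xi_{\nu^i}),\qquad
Q_j(z)=\prod_{i<j}q_{j-i}(z_i),\qquad
h_j=Q_j\sum_{\nu}\pi_\nu\,\xi_\nu,
\end{equation}
where the sum is over the nodes of stage $j$. The weights $\pi_\nu$ are nonnegative and sum to at most $1$, and $h_j$ does not depend on block $j$. Let $S_j(z)=z-\iota_jh_j(z)$.

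We rescale these maps to make their Lipschitz constants independent of $n$. Let $B=130$, and let $D_j$ multiply block $i$ by $B^{\,j-n+|i-j|}$. Then $R_j=D_{j+1}D_j^{-1}$ multiplies blocks $1,\dots,j$ by $B^2$ and fixes the others. Define
\begin{equation}\label{eq:phi}
\varphi_j(y)=D_{j+1}S_j(D_j^{-1}y)=R_j\big(y-\iota_jH_j(y)\big),\qquad H_j(y)=B^{\,j-n}h_j(D_j^{-1}y),
\end{equation}
and $\Phi=\varphi_n\circ\cdots\circ\varphi_1$. We write $|\lambda|_1$ for the sum of the norms of the $T$ blocks of $\lambda$, so that $\|\lambda\|\le|\lambda|_1\le\sqrt T\|\lambda\|$.

\begin{lemma}\label{lem:layers}
The maps $\varphi_j$ are $C^\infty$ and have the following properties.
\begin{itemize}
\item[a)] Every $A$ in the closed convex hull of $\{\nabla\varphi_j(y):y\in(\R^m)^{n+1}\}$ satisfies $\|A\|\le\frac32B^2$, $\|A\lambda\|\ge\frac12\|\lambda\|$ and $|A\lambda|_1\ge|\lambda|_1$.
\item[b)] The map $y\mapsto B^{n-j}\varphi_j(B^{j-n}y)$ has first and second derivatives bounded by a numerical constant.
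\item[c)] If $\|\varphi_n(y)\|\le1$, then $\|y_n-\xi_\varnothing\|\le1$.
\item[d)] The map $\varphi_j$ is a bijection, and $\varphi_j^{-1}(y)$ can be computed from one evaluation of $\varphi_j$.
\end{itemize}
\end{lemma}
\begin{proof}
The functions $s_k$ and $q_k$ are constant near $0$, and hence smooth. Their gradients have norm at most $2\cdot2^k$, and their Hessians have norm $\cO(4^k)$. Differentiate~\eqref{eq:h}, take norms, and sum over $\nu_{j+1},\nu_{j+2},\dots,\nu_n$ in this order. The two alternatives of an undifferentiated factor sum to $1$, and those of a differentiated factor contribute at most twice the above bounds. Since $\|\xi_\nu\|=4$, we get
\[
\|\partial_{z_i}h_j\|\le16\cdot2^{|i-j|},\qquad \|\partial_{z_i}\partial_{z_l}h_j\|=\cO\big(2^{|i-j|+|l-j|}\big).
\]
Therefore
\begin{equation}\label{eq:half}
\sum_{i\ne j}\|\partial_{y_i}H_j\|\le32\sum_{k\ge1}(2/B)^k=\tfrac12 .
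\end{equation}
For a), we have $A\lambda=\mu-C\mu_j$, where $\mu=R_j\lambda$ and $C$ is in the closed convex hull of the matrices $\nabla H_j(y)$. By~\eqref{eq:half}, $\|C\mu_j\|\le|C\mu_j|_1\le\|\mu_j\|/2$. The first two bounds follow from $\|\lambda\|\le\|\mu\|\le B^2\|\lambda\|$. The third follows from $|A\lambda|_1\ge\sum_{i\ne j}\|\mu_i\|+\|\mu_j\|/2$, because $R_j$ multiplies block $j$ by $B^2\ge2$.

For b), the nonlinear part of the map is $h_j$ with block $i$ of its argument scaled by $B^{-|i-j|}$, followed by the linear map $-R_j\iota_j$. Its first derivative is bounded by a). The blocks of its second derivative are $\cO((2/B)^{|i-j|+|l-j|})$, and these bounds are summable.

For c), we have $\|y-\iota_nH_n(y)\|\le1$. So $z=D_n^{-1}y$ satisfies $\|z_i\|\le B^{-|n-i|}$ for $i\ne n$. Then $Q_n(z)=\pi_\varnothing(z)=1$ and $H_n(y)=\xi_\varnothing$, which gives the claim.

For d), let $v=R_j^{-1}y$. As $H_j$ does not depend on block $j$, the unique preimage of $y$ is $v+\iota_jH_j(v)=2v-R_j^{-1}\varphi_j(v)$.
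\end{proof}

A forward pass through $\varphi_1,\dots,\varphi_n$ at $x$ is equivalent to a forward pass through $S_1,\dots,S_n$ at $z=D_1^{-1}x$. We say that $z$ \emph{misses} a node $\nu$ of stage $j$ if $\|z_j-\xi_\nu\|>2$. The \emph{$k$-th truncation} of the instance is obtained from~\eqref{eq:h} in two steps. We delete the terms whose node has rank greater than $k$. In the remaining terms, we replace $s_{i-j}(z_i-\xi_{\nu^i})$ by $0$ whenever $\nu^i$ has rank at least $k$. The truncation depends only on keys of rank at most $k$. The next result, which is the main step of the proof, shows that a pass uncovers at most one new key.

\begin{lemma}\label{lem:chain}
Let $k\ge1$. If $z$ misses every node of rank at least $k$, then a forward pass at $z$ returns the same answer for the instance and for its $k$-th truncation.
\end{lemma}
\begin{proof}
Let $z^1=z$ and $z^{j+1}=S_j(z^j)$, and put $\hat z_j=z_j-h_j(z^j)$. Block $i$ of $z^j$ is $\hat z_i$ for $i<j$, and $z_i$ for $i\ge j$. By induction on $j$, it suffices to show that $h_j$ and its truncation have the same value and Jacobian at $z^j$.

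By~\eqref{eq:s}, the factors replaced by $0$ vanish near $z^j$. It remains to show that $Q_j\pi_\nu$ vanishes at $z^j$ for every node $\nu$ of stage $j$ and rank greater than $k$. Its gradient then vanishes as well, since it is a nonnegative smooth function. Suppose instead that $Q_j(z^j)\pi_\nu(z^j)>0$. We show that $z$ does not miss the predecessor of $\nu$. This is a contradiction, because the predecessor has rank at least $k$.

First let $j=1$. The string $\nu$ is not all zeros, since its rank exceeds $1$. Its predecessor is $\nu^i$, where $i$ is the least index with $\nu_i=1$. As $\pi_\nu(z^1)>0$, we have $s_{i-1}(z_i-\xi_{\nu^i})>0$, so $z$ does not miss $\nu^i$.

Now let $j>1$. For $l<j$, let $\omega(l)=(\nu,0,1,\dots,1)$ be the node of stage $l$ obtained by appending a $0$ and then $j-l-1$ ones to $\nu$. The predecessor of $\nu$ is $\omega(1)$. From $Q_j(z^j)>0$ and~\eqref{eq:q},
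\begin{equation}\label{eq:open}
\|\hat z_l\|<1\quad\text{and}\quad Q_l(z^l)=1\qquad\text{for all }l<j .
\end{equation}
We claim that $h_l(z^l)=\xi_{\omega(l)}$ for $l=j-1,\dots,1$, and argue by downward induction. Since the weights sum to at most $1$, it suffices by~\eqref{eq:open} to check that the factor of $\pi_{\omega(l)}(z^l)$ belonging to each block $i>l$ equals $1$.
\begin{itemize}
\item Let $i=n+1$, or let $j<i\le n$ with $\nu_i=1$. The factor $s_{i-j}$ of $\pi_\nu(z^j)$ is positive. So $s_{i-l}$ equals $1$ at the same argument, by~\eqref{eq:s}.
\item Let $j<i\le n$ with $\nu_i=0$. Then $\nu$ lies in the $0$-subtree of $\nu^i$, so $\nu^i$ has a larger rank than $\nu$ and is missed. The factor is $1-0$.
\item Let $i=j$. The bit is $0$ and $\nu$ is missed, so the factor is again $1-0$.
\item Let $l<i<j$. The bit is $1$, and $\|z_i-\xi_{\omega(i)}\|=\|\hat z_i\|<1$ by the induction hypothesis and~\eqref{eq:open}. The factor is $1$, by~\eqref{eq:s}.
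\end{itemize}
This proves the claim. For $l=1$ it gives $\|z_1-\xi_{\omega(1)}\|=\|\hat z_1\|<1$, so $z$ does not miss $\omega(1)$.
\end{proof}

\begin{proposition}\label{prop:hide}
Suppose that a randomized algorithm makes $N<2^{T-2}$ forward passes through $\varphi_1,\dots,\varphi_n$ and then outputs $\zeta\in\R^m$. Then $\mathbb P(\|\zeta-\xi_\varnothing\|\le2)\le2^{-T}$, where the probability is over the keys and the algorithm.
\end{proposition}
\begin{proof}
Fix $v\in\R^m$. If $\|v-\xi_\nu\|\le2$, then $v\ne0$ and $\ip{\xi_\nu}{v/\|v\|}\ge(\|v\|^2+12)/(2\|v\|)\ge\sqrt{12}$. By Hoeffding's inequality, this has probability at most $e^{-3m/8}=e^{-9n/4}$.

Consider a simulated run, with the same random choices of the algorithm, in which the $k$-th pass is answered using the $k$-th truncation. In this run, the $k$-th query is independent of all keys of rank at least $k$. The output is independent of $\xi_\varnothing$, whose rank is $2^{n-1}>N$. Hence, outside an event of probability at most
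\[
(N2^n+1)\,e^{-9n/4}\le\tfrac12\big(4e^{-9/4}\big)^n\le2^{-T},
\]
the $k$-th simulated query misses all nodes of rank at least $k$ for every $k\le N$, and the simulated output is at distance more than $2$ from $\xi_\varnothing$. In that case, Lemma~\ref{lem:chain} and induction on $k$ show that the actual run coincides with the simulated one.
\end{proof}

We now obtain the second main result by choosing three different scalings of the stages.

\begin{theorem}\label{thm:lower}
There are numerical constants $M_0$ and $\Delta_0$ with the following property. For every $T\ge3$ and each of the tasks below, there is a distribution over unconstrained instances with exact oracles, $M_0$-Lipschitz layers of width at most $6T^2$, and $F(x^0)-f_1^*\le\Delta_0$, on which every forward-pass method making fewer than $2^{T-2}$ passes succeeds with probability at most $2^{-T}$.
\begin{itemize}
\item[a)] For instances with $T$ levels, output a layerwise $(\frac1{10},\frac1{10})$-stationary tuple.
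\item[b)] For instances with $T$ levels, output a point $x$ that is the first component of some layerwise $(\frac14,\frac1{20}T^{-3/2})$-stationary tuple.
\item[c)] For instances with $2T-2$ levels whose Jacobians are also $M_0$-Lipschitz, output a point $x$ with $\|\nabla F(x)\|\le\frac12$ or with $F(x)\le\min F+\frac25$.
\end{itemize}
On each of these instances, $T-1$ oracle calls at auxiliary points suffice to compute the exact minimizer.
\end{theorem}
\begin{proof}
In all cases $f_1(y)=\sqrt{1+\|y\|^2}-1$. This function and its gradient are $1$-Lipschitz, and
\begin{equation}\label{eq:outer}
\|\nabla f_1(y)\|\le\tfrac12\ \Rightarrow\ \|y\|\le\tfrac35,\qquad\qquad f_1(y)\le\tfrac25\ \Rightarrow\ \|y\|\le1 .
\end{equation}
For $\theta>0$ let $\varphi_j^\theta(y)=\theta^{\,j+1-n}\varphi_j(\theta^{\,n-j}y)$. Its Jacobians are those of $\varphi_j$ multiplied by $\theta$, and $\varphi_n^\theta\circ\cdots\circ\varphi_1^\theta(x)=\theta\Phi(\theta^{n-1}x)$. A forward pass through these maps can be computed from one through $\varphi_1,\dots,\varphi_n$. By Proposition~\ref{prop:hide}, it suffices in each case to show that a successful output yields a vector within distance $2$ of $\xi_\varnothing$.

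Let $y^0$ be a fixed vector whose last block has norm $2B$ and whose other blocks vanish. The last block of $D_j^{-1}y^0$ has norm $2$, so $H_j(y^0)=0$ for all $j$, and $\Phi(y^0)=y^0$.

a) Take $f_{T+1-j}=\varphi_j^4$ and $x^0=4^{1-n}y^0$. The layers are $6B^2$-Lipschitz and $F(x^0)\le8B$. Consider a stationary tuple with $\delta=\epsilon=1/10$. By Lemma~\ref{lem:layers}a), for $i\ge2$,
\[
2\|\lambda_{i-1}\|\le\|A_i\lambda_{i-1}\|\le\|\lambda_i\|+\epsilon(1+\|\lambda_{i-1}\|).
\]
Since $\lambda_T=0$, downward induction gives $\|\lambda_i\|\le2\epsilon$ for all $i\ge1$. Then $\|A_1\|\le4\epsilon$ and $\|\nabla f_1(w_2)\|\le4\epsilon+\delta=1/2$. By~\eqref{eq:outer} and~\eqref{eq:traj}, $4\|\varphi_n(w_3)\|\le7/10$. By Lemma~\ref{lem:layers}c), block $n$ of $w_3$ is within distance $1$ of $\xi_\varnothing$.

b) Take $f_{T+1-j}=\varphi_j$ and $x^0=y^0$. Consider a stationary tuple with $\delta=1/4$ and $\epsilon=T^{-3/2}/20\le1/100$. By Lemma~\ref{lem:layers}a), for $i\ge2$,
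\[
1+|\lambda_i|_1\ge(1-\sqrt T\epsilon)(1+|\lambda_{i-1}|_1).
\]
Since $\lambda_T=0$, we get $1\ge(1-T^{3/2}\epsilon)(1+\|\lambda_1\|)$, that is, $\|\lambda_1\|\le1/19$. Hence $\|\nabla f_1(w_2)\|\le1/19+2\epsilon+\delta\le1/2$. As before, $\|\varphi_n(w_3)\|\le1$, and block $n$ of $w_3$ is within distance $1$ of $\xi_\varnothing$. The maps $\varphi_1,\dots,\varphi_{n-1}$ leave block $n$ unchanged. So by~\eqref{eq:traj}, block $n$ of $x$ is within distance $1+T\epsilon\le2$ of $\xi_\varnothing$.

c) Apply, in this order, $n-1$ copies of the map $y\mapsto4By$, the maps $\varphi_1^{1/B},\dots,\varphi_{n-1}^{1/B}$, the map $\varphi_n$, and $f_1$. These $2T-2$ layers have first and second derivatives bounded by a numerical constant, by Lemma~\ref{lem:layers}b). Their composition is $F(x)=f_1(\Phi(x'))$ with $x'=4^{n-1}x$, and we take $x^0=4^{1-n}y^0$. By Lemma~\ref{lem:layers}a) and $n\ge2$,
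\[
\|\nabla F(x)\|\ge4^{n-1}2^{-n}\|\nabla f_1(\Phi(x'))\|\ge\|\nabla f_1(\Phi(x'))\| .
\]
Also $\min F=0$, because $\Phi$ is a bijection. By~\eqref{eq:outer}, either success condition gives $\|\Phi(x')\|\le1$. Since $\varphi_1,\dots,\varphi_{n-1}$ leave block $n$ unchanged, Lemma~\ref{lem:layers}c) shows that block $n$ of $x'$ is within distance $1$ of $\xi_\varnothing$.

In all three cases the minimizer is a known multiple of $\Phi^{-1}(0)$. By Lemma~\ref{lem:layers}d), it is obtained by inverting stages $n,\dots,1$ with one call each.
\end{proof}

The last statement of Theorem~\ref{thm:lower} uses the special form of the instances. Theorem~\ref{thm:upper} does not, so together the two theorems separate the access models over the entire Lipschitz class.

\begin{corollary}\label{cor:sep}
Consider all unconstrained $T$-level problems, $T\ge3$, with exact oracles, $M_0$-Lipschitz layers and $F(x^0)-f_1^*\le\Delta_0$, and require success with probability at least $9/10$.
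\begin{itemize}
\item[a)] Algorithm~\ref{alg} finds a layerwise $(\frac1{10},\frac1{10})$-stationary tuple with $\cO(T\log T)$ calls.
\item[b)] It finds the first component of a layerwise $(\frac14,\frac1{20}T^{-3/2})$-stationary tuple with $\tO(T^{15/2})$ calls.
\end{itemize}
For either task, every forward-pass method needs at least $2^{T-2}$ passes in the worst case.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:upper} with $M=M_0$, $\sigma=0$, $\Delta=\Delta_0$ and $p=1/10$, and then Theorem~\ref{thm:lower}a) and b).
\end{proof}

\begin{remark}
The lower bound is about information. The method is given exact real numbers and every intermediate Jacobian, so round-off plays no part. The objective has a single stationary point, so neither do local minima. A forward-pass method fails because it cannot choose where a deep layer is evaluated without first inverting all the layers before it.
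\end{remark}

\begin{remark}
The instances in Theorem~\ref{thm:lower}c) satisfy the smoothness assumption of~\cite{BGN} with numerical constants. Those in a) and b) are $C^\infty$, but their second derivatives are not bounded uniformly in $T$. Thus Corollary~\ref{cor:sep} concerns the Lipschitz class. For uniformly smooth layers, we prove the separation only on the family in part c).
\end{remark}

\section{Concluding remarks}\label{sec:conc}
For Lipschitz layers and an outer function that is bounded below, layerwise stationarity can be reached at a cost in which the depth appears additively and no product of Lipschitz constants appears at all. This requires querying the layers away from true trajectories, even when there is no noise. The auxiliary variables of stochastic multi-level methods can therefore give exponentially more power than backpropagation.

Three questions remain open. The first is whether the term $\epsilon^{-5}$ in Theorem~\ref{thm:upper} is necessary. The second is whether a guarantee of this kind can be attained by a method that, like the one in~\cite{BGN}, uses no batches and no knowledge of the problem constants. The third is whether forward-pass methods need superpolynomially many passes for layerwise stationarity when the layers are uniformly smooth.

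\end{document}
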